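# Single-Pass Generalized Linear Prediction without a Loss Condition Number

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider generalized linear prediction from a stream, with $O(d)$ arithmetic operations per sample. Existing accelerated methods need a smooth, strongly convex loss and pay polynomially for its condition number $\alpha$. We remove this dependence for Gaussian, log-concave and product sub-Gaussian features with unknown covariance.

For every convex loss and every label distribution, one pass reaches excess risk $\varepsilon$ with $\tilde O(\sqrt{\kappa\tilde\kappa}+N_\varepsilon)$ samples and polylogarithmically many stored vectors. The first term is the optimization cost of accelerated least squares. The second is the instance-dependent sample size in the localized analysis of empirical risk minimization.

The proof shows that sublevel sets of the risk are nearly round outside a few directions. It finds those directions by dual averaging with negative weight decay. Some condition on the features is necessary: for general features, any single-pass algorithm with polynomial memory loses a factor $\tilde\Omega(d^{1/3})$ against the same benchmark.

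## 1 Introduction

We study the generalized linear prediction problem

$$\min_{x\in\mathbb R^d}F(x)=\mathbb E_{(a,b)\sim\mathcal D}\,\ell(a^\top x,b),\tag{GLP}$$

where $\ell$ is convex in its first argument. Examples are least squares, logistic regression, quantile regression and hinge-loss classification. Samples arrive independently, each is read once, and the algorithm may spend $O(d)$ amortized operations on each.

The offline baseline is empirical risk minimization (ERM). Its localized analysis asks for enough samples that the empirical excess risk tracks the true excess risk on every sublevel set down to level $\varepsilon$ (Bartlett et al., 2005; Bartlett and Mendelson, 2006; Koltchinskii, 2006). Call this sample size $N_\varepsilon$. It adapts to the instance, and it is defined without smoothness or strong convexity.

Chen, Ding and Fang (2026) ask how much more data a streaming algorithm needs than this baseline. For least squares, the extra cost is an additive term that depends only on the features. For other losses, the known bounds also depend polynomially on the conditioning of the loss. We show that, for the standard random designs, the least-squares term suffices for every convex loss, up to logarithmic factors.

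### 1.1 Review: Previous Results

**Least Squares.** Jain et al. (2018) obtain sample complexity $\tilde O(\sqrt{\kappa\tilde\kappa}+\sigma^2d/\varepsilon)$ at noise level $\sigma^2$. Here $\kappa$ and $\tilde\kappa$ are the condition number and the statistical condition number of the features (Section 3.1).

**Smooth, Strongly Convex Losses.** Suppose $\mu_\ell\le\ell''\le L_\ell$, and put $\alpha=L_\ell/\mu_\ell$. Let $\Sigma=\mathbb E\,aa^\top$ have least eigenvalue $\mu$, and let $Q$ be the gradient covariance at the minimizer. Improving on Frostig et al. (2015) and Li et al. (2022), Chen, Ding and Fang prove the bound

$$\tilde O\left(\sqrt{\alpha\kappa\tilde\kappa}+\alpha^2\tilde\kappa+\frac{\operatorname{tr}(\Sigma^{-1}Q)}{\mu_\ell\varepsilon}+\Big(\frac{\alpha^2\tilde\kappa^2\operatorname{tr}Q}{L_\ell\mu\varepsilon}\Big)^{1/3}\right).\tag{1}$$

Their inner loop applies $\Sigma^{-1}$ by accelerated least squares. Their outer loop is Nesterov's method in the norm induced by $\Sigma$, and it takes at least order $\sqrt\alpha$ steps. No first-order outer loop improves that count for all convex functions of condition number $\alpha$. For the logistic, quantile and hinge losses, $\alpha$ is infinite.

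### 1.2 Our Results and Implications

We introduce a parameter of the feature distribution, the *spread dimension* $r\le d$. It is polylogarithmic for the designs named in the abstract. Theorem 1 gives a single-pass algorithm with sample complexity

$$\operatorname{poly}(r)\cdot\tilde O\big(\sqrt{\kappa\tilde\kappa}+N_\varepsilon\big)$$

for every convex loss and every conditional law of $b$ given $a$. For Gaussian features, it has the following consequences.

| Loss | Samples, up to logarithms |
|---|---|
| Condition number $\alpha$, local risk curvature $A\succeq\mu_\ell\Sigma$ | $\sqrt{\kappa\tilde\kappa}+\alpha d+\operatorname{tr}(A^{-1}Q)/\varepsilon$ |
| 1-Lipschitz, risk curvature $\lambda$ within radius $\tau$ | $\sqrt{\kappa\tilde\kappa}+d/(\lambda\tau)^2+d/(\lambda\varepsilon)$ |
| Well-specified logistic, signal strength $B$ | $\sqrt{\kappa\tilde\kappa}+Bd+d/\varepsilon$ |

Theorem 2 shows that a polynomial overhead is unavoidable for general features, even with $d^{100}$ bits of memory and unlimited computation.

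**Notations.** Write $\|x\|_M^2=x^\top Mx$ and $\mathcal B=\{u:\|u\|_\Sigma\le1\}$. For $M\succ0$, the ellipsoid $\mathcal B_M=\{u:\|u\|_{M^{-1}}\le1\}$ has support function $g\mapsto\|g\|_M$. The symbols $\lesssim$ and $O$ hide universal constants. The symbols $\tilde O$ and $\tilde\Omega$ also hide powers of logarithms of the problem parameters.

## 2 Related Work

**Stochastic Approximation.** Frostig et al. (2015), Li et al. (2022), and Jiang and Pananjady (2026) obtain instance-dependent rates by variance reduction. They use third-order regularity, and their sample requirements are polynomial in a condition number of the objective. We take from Chen, Ding and Fang the idea of accessing the $\Sigma$-geometry through a streaming inner loop. The inner iteration and its potential function are due to Jain et al. (2018).

**Random Designs.** Erdogdu (2015) observed that, for canonical generalized linear models with Gaussian features, the population Hessian is a multiple of $\Sigma$ plus a rank-one matrix. This is the closest precedent for our rounding lemma. It requires a smooth loss whose curvature does not depend on the label, and our lemma requires neither. For Gaussian logistic regression, Chardon et al. (2024) determine the sample complexity of the maximum likelihood estimator, and Chen and Mazumdar (2026) analyze multi-pass algorithms.

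**Rescaling Methods.** Our outer loop draws on dual averaging (Nesterov, 2009), space dilation (Shor, 1985), the rescaled perceptron (Dunagan and Vempala, 2008), and the rounding of convex bodies by growing inscribed ellipsoids (Lovász, 1986). The usual volume arguments need a number of rescalings polynomial in $d$. Ours needs a number polynomial in $r$.

**Memory Lower Bounds.** Sharan et al. (2019) and Dagan et al. (2019) prove lower bounds for linear prediction with subquadratic memory. Assadi et al. (2019) prove pass lower bounds for adversarially ordered linear programs. Theorem 2 concerns independent samples and any polynomial memory. It combines a chain in the style of Nemirovski (1994) with a planted-sample information argument, as in Andoni et al. (2008) and Shamir (2014).

## 3 Problem Setup

### 3.1 Assumptions

**Assumption 1 (Convex Loss).** Each $\ell(\cdot,b):\mathbb R\to\mathbb R$ is convex, $\ell(a^\top x,b)$ is integrable for every $x$, and $F$ has a minimizer $x^*$.

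We write $\ell'$ for a measurable choice of subgradient, and count an evaluation of $\ell$ or $\ell'$ as one operation. Define

$$\mathcal E(x)=F(x)-F(x^*),\qquad K(\Delta)=\{x:\mathcal E(x)\le\Delta\}.$$

**Assumption 2 (Moments of the Features).** For some $\mu>0$, $R$ and $\tilde\kappa$,

$$\Sigma\succeq\mu I,\qquad\mathbb E\big[\|a\|^2aa^\top\big]\preceq R^2\Sigma,\qquad\mathbb E\big[\|a\|_{\Sigma^{-1}}^2aa^\top\big]\preceq\tilde\kappa\Sigma.$$

Put $\kappa=R^2/\mu$. This is the moment assumption behind (1). The algorithm knows these scalars, but not $\Sigma$.

**Assumption 3 (Finite Range).** Let $x_{\rm init}$ be the initial point and $\Delta_0=\max\{\varepsilon,\mathcal E(x_{\rm init})\}$. In the norm $\|\cdot\|_\Sigma$, the set $K(6\Delta_0)$ has diameter at most $D$, and $F$ is $G$-Lipschitz on it.

The bounds $G$ and $D$ can be crude, since they affect the complexity only through

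$$\Lambda=\lceil\log_2(12GD/\varepsilon)\rceil.$$

The excess risk equals $6\Delta_0$ on the boundary of $K(6\Delta_0)$. Hence $GD\ge6\Delta_0$ and $\Lambda\ge7$.

### 3.2 Summary of Problem-Dependent Quantities

For a batch of $n$ samples, let $\hat F$ be the empirical risk and $\hat{\mathcal E}=\hat F-\hat F(x^*)$.

**Definition 1 (Localized Sample Size).** A batch is *$\Delta$-accurate* if

$$\sup_{x\in K(6\Delta)}|\hat{\mathcal E}(x)-\mathcal E(x)|\le\Delta/16.$$

Let $N(\varepsilon,\delta)$ be the least positive integer $N$ such that, for each $n\ge N$ and each $\Delta\in[\varepsilon,\Delta_0]$, a batch of size $n$ is $\Delta$-accurate with probability at least $1-\delta$.

On an $\varepsilon$-accurate batch, every empirical minimizer has excess risk at most $\varepsilon$ (Lemma 2).

To relate $N$ to local Rademacher complexity, let $\sigma_i$ be independent random signs. Suppose that, for all $n\ge N_\varepsilon$ and $\Delta\in[\varepsilon,\Delta_0]$,

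$$\mathbb E\sup_{x\in K(6\Delta)}\Big|\frac1n\sum_{i=1}^n\sigma_i\big(\ell(a_i^\top x,b_i)-\ell(a_i^\top x^*,b_i)\big)\Big|\le\Delta\sqrt{N_\varepsilon/n}.\tag{2}$$

Symmetrization and Markov's inequality then give $N(\varepsilon,\delta)\le\lceil(32/\delta)^2N_\varepsilon\rceil$.

**Definition 2 (Spread Dimension).** Let $r(n)$ be the least positive integer $r$ such that, for every $w$ with $\|w\|_\Sigma=1$ and every $\Sigma$-orthonormal family $e_1,\dots,e_r$,

$$\mathbb P\Big((a^\top w)^2>\sum_{k=1}^r(a^\top e_k)^2\Big)\le\frac1{2n}.$$

In words, one direction rarely outweighs $r$ directions together. The condition always holds for $r=d$, and it persists as $r$ increases to $d$.

**Remark 1 (Standard Designs).** Let $P_V$ denote orthogonal projection onto a subspace $V$. Suppose that, for every $V$ and every $t>0$,

$$\mathbb P\Big(\big|\,\|P_V\Sigma^{-1/2}a\|-\sqrt{\dim V}\,\big|>t\Big)\le2e^{-(t/\nu)^q}.\tag{3}$$

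Apply (3) in dimensions $1$ and $r$, with $t=\nu\ln^{1/q}(8n)$. A union bound gives

$$r(n)\le\big\lceil(1+2\nu\ln^{1/q}(8n))^2\big\rceil.$$

- Call a design *Gaussian-like* if (3) holds with $q=2$ and $\nu=O(1)$. Then $r(n)=O(\log 2n)$, and one may take $\tilde\kappa=O(d)$. Gaussians are Gaussian-like. So are linear images of vectors with independent, standardized, $O(1)$-sub-Gaussian coordinates (Rudelson and Vershynin, 2013, Theorem 2.1).
- Isotropic log-concave measures have Poincaré constant $O(\log 2d)$ (Klartag, 2023). Log-concave designs therefore satisfy (3) with $q=1$ and $\nu=O(\sqrt{\log 2d})$ (Gromov and Milman, 1983).
- Multiplying $a$ by an independent, nonzero, square-integrable scalar leaves $r(n)$ unchanged. This covers heavy-tailed elliptical designs.

## 4 Stochastic Expanding Ellipsoid Algorithm

The algorithm grows an ellipsoid inside a sublevel set. Its shape matrix has the form

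$$M=\rho^2\Sigma^{-1}+\sum_iv_iv_i^\top,\tag{4}$$

of which only $\rho$ and the vectors $v_i$ are stored. All hyperparameters are specified in Section 5.

### 4.1 Inner Loop: Accelerated Covariance Solver

**Solve$(h)$.** Set $x_0=z_0=0$. For $t=0,\dots,T_{\rm in}-1$, read a fresh feature vector $a_t$ and set

$$y_t=\frac{x_t+\theta z_t}{1+\theta},\qquad g_t=a_ta_t^\top y_t-h,$$

$$x_{t+1}=y_t-\eta g_t,\qquad z_{t+1}=\theta y_t+(1-\theta)z_t-\frac\theta\mu g_t.$$

Return the average of the $y_t$ with weights proportional to $(1-\theta)^{T_{\rm in}-1-t}$.

This procedure approximates $\Sigma^{-1}h$ without labels. We approximate $Mh$ by

$$\widetilde M(h)=\rho^2\,\mathrm{Solve}(h)+\sum_iv_iv_i^\top h.$$

### 4.2 Outer Loop: Probing and Expanding

The outer loop keeps an anchor point $\bar x$, against which it scores every query.

**Probe$(z,M)$.** Set $h_0=0$. For $t=0,\dots,T-1$:

1. Set $u_t=\widetilde M(h_t)$ and query $x_t=z-u_t$.
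2. Read a fresh batch of $n$ samples. Accumulate $g_t=\frac1n\sum_i\ell'(a_i^\top x_t,b_i)a_i$ and the *score* $\hat F(x_t)-\hat F(\bar x)$.
3. Set $\hat g_t=g_t/\langle g_t,\widetilde M(g_t)\rangle^{1/2}$. If the inner product is not positive, set $\hat g_t=0$.
4. If $\langle h_t,u_t\rangle\ge W^2$ and $\langle\hat g_t,x_t-z\rangle<1/2$, return $x_t$.
5. Set $h_{t+1}=(1+\beta)(h_t+\hat g_t/100)$.

If the loop finishes, return $z$. The factor $1+\beta$ in step 5 is the negative weight decay.

**Algorithm 1.** Set $\bar x=x_{\rm init}$. Run the following *phase* $\Lambda$ times, and then output $\bar x$.

1. Set $c=\bar x$ and $\rho=\varepsilon/(6G)$.
2. Run the following *scale* $\Lambda$ times.
   - Set $z_0=\frac56\bar x+\frac16c$ and $M_0=\rho^2\Sigma^{-1}$.
   - For $j=1,\dots,J$, set $y_j=\mathrm{Probe}(z_{j-1},M_{j-1})$ and
$$v_j=\frac{y_j-z_{j-1}}{12J},\qquad M_j=M_{j-1}+v_jv_j^\top,\qquad z_j=z_{j-1}+\frac{y_j+z_{j-1}-2\bar x}{12J}.$$
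   - Replace $(c,\rho)$ by $(z_J,2\rho)$, and discard the $v_j$.
3. Replace $\bar x$ by the lowest-scoring query of this phase.

Step 3 requires storing only the best query so far.

## 5 Convergence Result and Algorithmic Complexity

**Hyperparameter Choice.** Fix an integer $r$ with $r(N(\varepsilon,1/4))\le r\le d$. For the outer loop, set

$$J=r\Lambda,\qquad W=500J\sqrt r,\qquad\beta=\frac1{10^5W^2},\qquad T=\Big\lceil\frac{4\Lambda}\beta\Big\rceil.$$

The number of batches is then at most

$$\mathcal T=\Lambda^2JT=O(r^4\Lambda^6).$$

Put $\delta=1/(300\mathcal T)$, and take any batch size $n\ge N(\varepsilon,\delta)$. For the inner loop, set

$$\zeta=\frac1{1000W},\quad\omega=\frac{\zeta^2\delta}5,\quad\eta=\frac\omega{R^2},\quad\theta=\frac\omega{\sqrt{\kappa\tilde\kappa}},\quad T_{\rm in}=\Big\lceil\frac1\theta\ln\frac{2\kappa}{\omega^2}\Big\rceil.$$

**Theorem 1.** *Under Assumptions 1–3, Algorithm 1 outputs a point with excess risk at most $\varepsilon$, with probability at least $0.99$. It reads at most*

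$$\mathcal Tn\ \text{ labeled samples}\qquad\text{and}\qquad O\big(\mathcal T^3\sqrt{\kappa\tilde\kappa}\,\log(\kappa\mathcal T)\big)\ \text{ unlabeled samples}.$$

*It uses $O(d)$ amortized operations per sample and stores $O(r\Lambda)$ vectors.*

For the designs of Remark 1, both $\mathcal T$ and $1/\delta$ are polylogarithmic. With $N_\varepsilon$ as in (2), the total sample size is therefore $\tilde O(\sqrt{\kappa\tilde\kappa}+N_\varepsilon)$.

**Corollary 1 (Smooth, Strongly Convex Losses).** *Let the design be Gaussian-like, let $\mu_\ell\le\ell''\le\alpha\mu_\ell$, and let $Q=\mathbb E[\ell'(a^\top x^*,b)^2aa^\top]$. Let $A\succ0$ be any matrix with $\mathcal E(x)\ge\frac12\|x-x^*\|_A^2$ on $K(\varepsilon)$. The sample complexity is*

$$\tilde O\Big(\sqrt{\kappa\tilde\kappa}+\alpha d+\frac{\operatorname{tr}(A^{-1}Q)}\varepsilon\Big).$$

**Corollary 2 (Nonsmooth Losses).** *Let the design be one of those in Remark 1, satisfying Assumption 2, and let $\ell(\cdot,b)$ be 1-Lipschitz. Suppose $\mathcal E(x)\ge\lambda\|x-x^*\|_\Sigma^2$ whenever $\|x-x^*\|_\Sigma\le\tau$. The sample complexity is*

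$$\tilde O\Big(\sqrt{\kappa\tilde\kappa}+\frac d{(\lambda\tau)^2}+\frac d{\lambda\varepsilon}\Big).$$

**Corollary 3 (Logistic Regression).** *Let $a\sim\mathcal N(0,\Sigma)$, and let $b\in\{\pm1\}$ follow the logistic model with $B=\|x^*\|_\Sigma\ge1$. For the logistic loss, $x_{\rm init}=0$ and $\varepsilon\le1$, the sample complexity is*

$$\tilde O\Big(\sqrt{\kappa\tilde\kappa}+Bd+\frac d\varepsilon\Big).$$

**Optimization Term.** In each corollary, the loss affects the term containing $\kappa$ only through logarithms. Compared with (1), Corollary 1 removes the factor $\sqrt\alpha$, replaces $\alpha^2\tilde\kappa$ by $\alpha d$, and has no mis-specification term.

**Statistical Term.** Taking $A=\mu_\ell\Sigma$ recovers the statistical term of (1). If $\nabla^2F$ is continuous at $x^*$, then $A=\frac12\nabla^2F(x^*)$ is admissible for small $\varepsilon$. This gives the asymptotic rate of ERM up to logarithms, without a Lipschitz Hessian. Chen, Ding and Fang left that rate for future work.

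The term $Bd+d/\varepsilon$ in Corollary 3 matches the bound of Chardon et al. (2024) for the maximum likelihood estimator. They also show that order $Bd$ samples are needed for that estimator to exist with high probability.

**Necessity of a Condition on the Features.** An *$S$-bit algorithm* keeps a state in $\{0,1\}^S$ between samples. Its update and output maps may be arbitrary, time-dependent and randomized.

**Theorem 2.** *For every sufficiently large integer $k$ and every integer $S\ge1$, there are an integer $m=O(S^2k^{10})$, an accuracy $\varepsilon$, and a family of instances of (GLP) with loss $(z-b)_+$ in dimension $d=\Theta(k^3\log m)$, with the following properties.*

1. *Every instance has $\kappa,\tilde\kappa=O(d)$ and $\Lambda=O(\log m)$. For all $\delta\in(0,1)$, it satisfies $\sqrt{\kappa\tilde\kappa}+N(\varepsilon,\delta)=O(m\log(m/\delta))$.*
2. *Any $S$-bit algorithm that reaches excess risk $\varepsilon$ with probability at least $1/2$ on every instance reads more than $km/20$ samples.*

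When $S$ is any fixed polynomial in $k$, the ratio of these sample sizes is $\tilde\Omega(d^{1/3})$. Since $r\le d$, the polynomial overhead in $r$ cannot be made subpolynomial by any algorithm with polynomially many bits of memory.

## 6 Proof Sketch

### 6.1 Part I: Analysis of Inner Loop

The solver achieves relative error $\zeta$ in the $\Sigma$-norm (Lemma 1). This modest accuracy suffices because Probe accumulates the dual vector $h_t$ and recomputes its query from $h_t$ at every step. Solver errors are then proportional to the search radius $W$, however far away the minimizer is.

### 6.2 Part II: Analysis of Outer Loop

**Rounding.** If a sublevel set contains an $r$-dimensional ball of radius $s$, then a constant-factor higher sublevel set contains a full-dimensional ball of radius $s/\sqrt{2r}$ (Lemma 3). The reason is that each sample sees a displacement only through one scalar prediction. A random displacement within the $r$ directions moves that prediction at least as much as a shorter displacement in any fixed direction.

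**Probing.** Probe either queries a point of much smaller risk or returns a distant point of comparable risk (Lemma 4). If neither happens, the subgradient steps keep $h_t$ bounded. Negative weight decay then forces a bounded potential to grow exponentially, which is impossible.

**Expanding.** Each distant point multiplies the volume of the ellipsoid. After $J=r\Lambda$ such points, the ellipsoid has $r$ long axes, and rounding doubles the radius of the inscribed ball. This cannot happen $\Lambda$ times in a set of diameter $D$, so every phase makes progress.

## 7 Extensions and Discussions

### 7.1 Unlabeled Data and Parallelization

The labeled sample size does not depend on $\kappa$. Each labeled batch is used only to average losses and subgradients at fixed points. Labeled data can therefore be distributed across machines, with $\mathcal T$ rounds of $O(d)$-number messages.

### 7.2 Exact Gradients

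The proof also applies when every batch is replaced by the population. Given $\Sigma$, a convex risk under Gaussian design can thus be minimized with polylogarithmically many value and subgradient queries.

### 7.3 Limitations

The constants and logarithmic powers are large, and they multiply the statistical term. Theorem 1 therefore does not improve on (1) when $\alpha$ is constant. Its guarantee holds with constant probability, whereas (1) holds in expectation, and we count arithmetic operations on real numbers.

The benchmark is the localized bound for ERM, and ERM can outperform that bound on particular instances. Light tails alone do not make $r$ small: a mixture of standard Gaussians on two complementary subspaces of dimension $d/2$ has $r(n)>d/2$ for $n\ge2$. The optimal exponent of $r$ remains open.

## Appendix A Organization

Appendix B analyzes the inner loop. Appendix C analyzes the outer loop and proves Theorem 1. Appendix D proves the corollaries, and Appendix E proves Theorem 2.

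## Appendix B Part I: Analysis of Inner Loop

**Lemma 1.** *For every fixed $h$, with probability at least $1-\delta$,*

$$\|\mathrm{Solve}(h)-\Sigma^{-1}h\|_\Sigma\le\zeta\|h\|_{\Sigma^{-1}}.$$

*Proof.* Put $u^*=\Sigma^{-1}h$. Subtract $u^*$ from the iterates and drop time indices, so that $x,y,z$ denote errors. The stochastic gradient is

$$g=aa^\top y+(aa^\top-\Sigma)u^*,$$

with conditional mean $\Sigma y$. Let $V=\|y\|_\Sigma^2+\|u^*\|_\Sigma^2$. Assumption 2 gives $\mathbb E\|g\|^2\le2R^2V$ and $\mathbb E\|g\|_{\Sigma^{-1}}^2\le2\tilde\kappa V$. The parameters satisfy $\eta^2R^2=\theta^2\tilde\kappa/\mu=\omega\eta$.

Put $w=\theta y+(1-\theta)z$. Expanding the updates, and using convexity and $\mu\Sigma^{-1}\preceq I$, gives

$$\mathbb E\|x^+\|^2\le\|y\|^2-2\eta\|y\|_\Sigma^2+2\omega\eta V,$$

$$\mu\,\mathbb E\|z^+\|_{\Sigma^{-1}}^2\le(1-\theta)\mu\|z\|_{\Sigma^{-1}}^2+\theta\|y\|^2-2\theta\langle w,y\rangle+2\omega\eta V.$$

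Since $\theta w=y-(1-\theta)x$,

$$-2\theta\langle w,y\rangle\le(1-\theta)\|x\|^2-(1+\theta)\|y\|^2.$$

Let $\Psi=\|x\|^2+\mu\|z\|_{\Sigma^{-1}}^2$. Adding the bounds and using $\omega\le1/4$ gives

$$\mathbb E\Psi^+\le(1-\theta)\Psi-\eta\|y\|_\Sigma^2+4\omega\eta\|u^*\|_\Sigma^2.$$

Sum this inequality with weights $(1-\theta)^{T_{\rm in}-1-t}$, whose total is at least one. We have $\Psi_0\le2\|u^*\|_\Sigma^2/\mu$, so Jensen's inequality yields

$$\mathbb E\|\mathrm{Solve}(h)-u^*\|_\Sigma^2\le\Big(4\omega+\frac{2\kappa}\omega e^{-\theta T_{\rm in}}\Big)\|u^*\|_\Sigma^2\le\zeta^2\delta\|h\|_{\Sigma^{-1}}^2.$$

Markov's inequality finishes the proof. ∎

Call a solve *successful* if it satisfies the bound in Lemma 1. Every matrix (4) satisfies $M\succeq\rho^2\Sigma^{-1}$. A successful solve therefore gives

$$\|\widetilde M(h)-Mh\|_{M^{-1}}\le\zeta\|h\|_M,\qquad\big|\langle h,\widetilde M(h)\rangle-\|h\|_M^2\big|\le\zeta\|h\|_M^2.\tag{5}$$

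## Appendix C Part II: Analysis of Outer Loop

Throughout this appendix, $\Delta\in[\varepsilon,\Delta_0]$.

### C.1 Separation and Rounding

**Lemma 2 (Separation).** *On a $\Delta$-accurate batch:*

1. *$\hat{\mathcal E}(x)\ge\min\{\mathcal E(x),6\Delta\}-\Delta/16$ for every $x\in\mathbb R^d$.*
2. *If $0\le t\le5\Delta$, $\mathcal E(x)>t+\Delta/8$ and $g\in\partial\hat F(x)$, then $\langle g,x-y\rangle>0$ for every $y\in K(t)$.*

*Proof.* Part 1 holds on $K(6\Delta)$ by definition. For any other $x$, take $x'$ on the segment $[x^*,x]$ with $\mathcal E(x')=6\Delta$. Then $\hat{\mathcal E}(x')\ge6\Delta-\Delta/16>0=\hat{\mathcal E}(x^*)$. Convexity gives $\hat{\mathcal E}(x)\ge\hat{\mathcal E}(x')$.

For part 2, we have $\hat{\mathcal E}(x)>t+\Delta/16\ge\hat{\mathcal E}(y)$. Apply the subgradient inequality. ∎

The next lemma is a deterministic statement about $F$.

**Lemma 3 (Rounding).** *Let $V$ be an $r$-dimensional subspace. If $z+s(\mathcal B\cap V)\subseteq K(2\Delta)$, then*

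$$z+\frac s{\sqrt{2r}}\,\mathcal B\subseteq K(5\Delta).$$

*Proof.* Fix a $\Sigma$-orthonormal basis $e_1,\dots,e_r$ of $V$ and a vector $w$ with $\|w\|_\Sigma=1$. Put $s'=s/\sqrt{2r}$.

A batch of size $N(\varepsilon,1/4)$ is $\Delta$-accurate with probability at least $3/4$. By Definition 2, with probability at least $1/2$, all its samples satisfy

$$(a_i^\top w)^2\le\sum_k(a_i^\top e_k)^2.$$

Hence some batch has both properties. Fix such a batch.

Let $U=sr^{-1/2}\sum_k\sigma_ke_k$, with independent uniform signs $\sigma_k$. Then $z\pm U\in K(2\Delta)$. Khintchine's inequality states that $\mathbb E|\sum_k\sigma_kt_k|\ge\|t\|/\sqrt2$ (Szarek, 1976). It gives

$$\mathbb E_U|a_i^\top U|\ge s'|a_i^\top w|\qquad\text{for every }i.$$

The function $\phi_i(t)=\ell(a_i^\top z+t,b_i)+\ell(a_i^\top z-t,b_i)$ is convex and even, and so is nondecreasing in $|t|$. Therefore

$$\phi_i(s'a_i^\top w)\le\phi_i(\mathbb E_U|a_i^\top U|)\le\mathbb E_U\phi_i(a_i^\top U).$$

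Averaging over the batch gives

$$\hat{\mathcal E}(z+s'w)+\hat{\mathcal E}(z-s'w)\le\mathbb E_U\big[\hat{\mathcal E}(z+U)+\hat{\mathcal E}(z-U)\big]\le4\Delta+\Delta/8.$$

Apply Lemma 2(1) to both terms on the left. It follows that $\min\{\mathcal E(z+s'w),6\Delta\}\le4\Delta+\Delta/4$, so $z+s'w\in K(5\Delta)$. The claim follows because $w$ was arbitrary and $K(5\Delta)$ is convex. ∎

### C.2 Analysis of Probe

**Lemma 4 (Progress or Escape).** *Let $M$ have the form (4), with $\rho\ge\varepsilon/(6G)$ and $z+\mathcal B_M\subseteq K(2\Delta)$. Suppose every solve in $\mathrm{Probe}(z,M)$ is successful and every batch is $\Delta$-accurate. Then either some query lies in $K(\Delta/4)$, or the returned point $y$ satisfies*

$$y\in K(3\Delta),\qquad\|y-z\|_{M^{-1}}\ge0.9W.$$

*Proof.* Assume no query lies in $K(\Delta/4)$. Put $z^*=x^*+(z-x^*)/16$. By convexity,

$$z^*+\tfrac1{16}\mathcal B_M\subseteq K(\Delta/8).$$

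Lemma 2(2) shows that $g_t$ strictly separates $x_t$ from this ellipsoid. In particular $g_t\ne0$. Together with (5), this gives

$$0.9\le\|\hat g_t\|_M\le1.1,\qquad\langle\hat g_t,x_t-z^*\rangle\ge\|\hat g_t\|_M/16\ge0.05.\tag{6}$$

Write $\tau_t=\langle\hat g_t,x_t-z\rangle=-\langle\hat g_t,u_t\rangle$.

*Step 1: a point returned in step 4 of Probe has the stated properties.* If $\mathcal E(x_t)>3\Delta$, then $g_t$ separates $x_t$ from $z+\mathcal B_M$, so $\tau_t\ge0.9$. The test $\tau_t<1/2$ therefore ensures $x_t\in K(3\Delta)$. The other test and (5) give

$$\|u_t\|_{M^{-1}}\ge\frac{\langle h_t,u_t\rangle}{\|h_t\|_M}\ge\sqrt{(1-\zeta)\langle h_t,u_t\rangle}\ge0.9W.$$

It remains to derive a contradiction if the loop runs to completion.

*Step 2: $\|h_t\|_M\le2W$ for all $t\le T$.* This holds at $t=0$. Assume it at time $t$, and put $p_t=h_t+\hat g_t/100$. By (5) and (6),

$$\langle\hat g_t,Mh_t\rangle\le-\tau_t+2.2W\zeta=-\tau_t+0.0022.$$

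Expanding the square gives

$$\tfrac12\|p_t\|_M^2\le\tfrac12\|h_t\|_M^2-\frac{\tau_t-0.01}{100}.\tag{7}$$

If $\|h_t\|_M\le1.5W$, then $\|h_{t+1}\|_M\le(1+\beta)(1.5W+0.011)\le2W$.

Otherwise (5) gives $\langle h_t,u_t\rangle\ge W^2$. Since Probe did not return, $\tau_t\ge1/2$. Then (7) yields

$$\|h_{t+1}\|_M^2\le(1+3\beta)(4W^2-0.0098)\le4W^2.$$

*Step 3: a bounded potential grows exponentially.* Define

$$\Phi(h)=\langle h,z-z^*\rangle-\tfrac12\|h\|_M^2.$$

By (6), $\langle\hat g_t,z-z^*\rangle\ge0.05-\tau_t$. Combining this with (7), the terms in $\tau_t$ cancel:

$$\Phi(p_t)\ge\Phi(h_t)+4\cdot10^{-4}.$$

Also $\|p_t\|_M\le\|h_{t+1}\|_M\le2W$. Hence

$$\Phi(h_{t+1})=(1+\beta)\Big(\Phi(p_t)-\frac\beta2\|p_t\|_M^2\Big)\ge(1+\beta)\big(\Phi(h_t)+10^{-4}\big).$$

Since $\Phi(h_0)=0$, $1+\beta\ge2^\beta$ and $\Lambda\ge7$, we obtain

$$\Phi(h_T)\ge10^{-4}(1+\beta)^T\ge10^{-4}\,2^{4\Lambda}>4^\Lambda.$$

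On the other hand, every $h$ satisfies

$$\Phi(h)\le\tfrac12\|z-z^*\|_{M^{-1}}^2\le\frac{D^2}{2\rho^2}\le4^\Lambda.$$

This is the required contradiction. ∎

### C.3 Analysis of a Phase

**Lemma 5.** *Suppose a phase starts with $\bar x\in K(\Delta)$, all its solves are successful, and all its batches are $\Delta$-accurate. Then its new anchor lies in $K(\Delta/2)$.*

*Proof.* We first show that some query lies in $K(\Delta/4)$. Suppose not. We prove that every scale preserves the inclusion

$$c+6\rho\mathcal B\subseteq K(5\Delta).\tag{8}$$

Initially $c=\bar x$ and $6\rho=\varepsilon/G$. The Lipschitz bound, applied along segments from $\bar x$, puts this ball in $K(\Delta+\varepsilon)$. So (8) holds at the start. Now consider a scale that begins with (8).

*Step 1: the ellipsoids stay in $K(2\Delta)$.* Every $u\in\mathcal B_{M_j}$ can be written as $\rho w+\sum_{i\le j}t_iv_i$, with $\|w\|_\Sigma^2+\sum_it_i^2\le1$. The updates give the convex combination

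$$z_j+u=\Big(\frac56-\frac j{6J}\Big)\bar x+\frac16(c+6\rho w)+\frac1{6J}\sum_{i\le j}\Big(\frac{1+t_i}2y_i+\frac{1-t_i}2z_{i-1}\Big).$$

Suppose inductively that $z_i+\mathcal B_{M_i}\subseteq K(2\Delta)$ for all $i<j$. Lemma 4 then gives $y_1,\dots,y_j\in K(3\Delta)$. Therefore

$$\mathcal E(z_j+u)\le\Big(\frac56-\frac j{6J}+\frac56+\frac{3j}{6J}\Big)\Delta\le2\Delta.$$

This proves the inclusion for $j=0,\dots,J$.

*Step 2: the last ellipsoid has $r$ long axes.* Put $s=17\sqrt r$. By Lemma 4,

$$\|v_j\|_{M_{j-1}^{-1}}\ge\frac{0.9W}{12J}\ge2s.$$

The matrix $\bar M=\rho^{-2}\Sigma^{1/2}M_J\Sigma^{1/2}$ is the identity plus a positive semidefinite matrix of rank at most $J$. The matrix determinant lemma gives

$$\det\bar M=\prod_{j=1}^J\big(1+\|v_j\|_{M_{j-1}^{-1}}^2\big)\ge(2s)^{2J}.$$

By Step 1 and Assumption 3, each eigenvalue of $\bar M$ is at most $(D/\rho)^2\le4^\Lambda$. If fewer than $r$ eigenvalues exceeded $s^2$, then $J=r\Lambda$ would give

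$$\det\bar M\le s^{2J}4^{\Lambda(r-1)}<(2s)^{2J}.$$

Hence $\mathcal B_{M_J}$ contains $s\rho(\mathcal B\cap V)$ for some $r$-dimensional subspace $V$.

*Step 3: the radius doubles.* Since $17/\sqrt2>12$, Lemma 3 gives $z_J+12\rho\mathcal B\subseteq K(5\Delta)$. This is (8) for the next pair $(z_J,2\rho)$.

After $\Lambda$ scales, $K(5\Delta)$ contains a ball of radius $2^\Lambda\varepsilon/G\ge12D$. This contradicts Assumption 3, so some query lies in $K(\Delta/4)$.

*Step 4: the scores identify a good query.* A query in $K(\Delta/4)$ has score at most $3\Delta/8-\mathcal E(\bar x)$. By Lemma 2(1), every query $x$ has score at least

$$\min\{\mathcal E(x),6\Delta\}-\Delta/8-\mathcal E(\bar x).$$

The lowest-scoring query therefore lies in $K(\Delta/2)$. ∎

### C.4 Proof of Theorem 1

Number the phases $p=0,\dots,\Lambda-1$, and put $\Delta_p=\max\{\varepsilon,2^{-p}\Delta_0\}$. Each batch of phase $p$ is $\Delta_p$-accurate with probability at least $1-\delta$. Each solve reads fresh data, so it is successful with conditional probability at least $1-\delta$.

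There are at most $\mathcal T$ batches and $2\mathcal T$ solves. All these events therefore hold with probability at least $1-3\mathcal T\delta=0.99$. In that case, Lemma 5 shows inductively that the anchor after $p$ phases lies in $K(\Delta_p)$. Since $\Delta_0\le GD$, we have $\Delta_\Lambda=\varepsilon$.

The algorithm reads at most $\mathcal Tn$ labeled samples and $2\mathcal TT_{\rm in}$ unlabeled samples. The stated bound follows from $1/\omega=O(W^2\mathcal T)=O(\mathcal T^2)$.

Each sample costs $O(d)$ operations. Each evaluation of $\widetilde M$ costs a further $O(Jd)$, which is amortized over $T_{\rm in}\ge J$ samples. The algorithm stores $J+O(1)$ vectors. ∎

## Appendix D Bounds on the Localized Sample Size

Write $\hat{\mathbb E}$ for the average over a batch of size $n$.

**Lemma 6.** *Let $X_x$, for $x\in K(6\Delta)$, be functions of a sample, and let $U\ge\Delta$. Suppose*

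$$\mathbb Ee^{|X_x|/U}\le2,\qquad\mathbb E\frac{X_x^2}{U+|X_x|}\le6\Delta,\qquad|X_x-X_y|\le\Gamma\|x-y\|_\Sigma,$$

*where $\Gamma$ is an integrable function of the sample. Then $\sup_x|(\hat{\mathbb E}-\mathbb E)X_x|\le\Delta/32$ with probability at least $1-\delta$, provided that, for a universal constant $C$,*

$$n\ge C\,\frac{dU}\Delta\,\ln\frac{8U}\Delta\,\ln\frac{2+D\,\mathbb E\Gamma/\Delta}\delta.$$

*Proof.* Put $t=2\ln(8U/\Delta)$, and split according to whether $|X_x|\le Ut$. For every integer $k\ge2$,

$$\mathbb E|X_x|^k\le12\Delta(Ut)^{k-1}+2k!\,(2U)^ke^{-t/2}\le7k!\,\Delta(Ut)^{k-1}.$$

Bernstein's inequality (Boucheron et al., 2013, Theorem 2.10) gives, for a universal $c>0$,

$$\mathbb P\big(|(\hat{\mathbb E}-\mathbb E)X_x|>\Delta/64\big)\le2e^{-cn\Delta/(Ut)}.$$

Take a union bound over a net of radius $\xi=\delta\Delta/(256\,\mathbb E\Gamma)$, which has at most $(1+2D/\xi)^d$ points. The total failure probability is at most $\delta/2$.

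By Markov's inequality, $\hat{\mathbb E}\Gamma\le2\mathbb E\Gamma/\delta$ with probability at least $1-\delta/2$. On that event, passing from the net to all of $K(6\Delta)$ adds at most $\Delta/64$. ∎

In each proof below we bound $N(\varepsilon,\delta)$, $G$ and $D$. Remark 1 then makes $r$, $\mathcal T$ and $1/\delta$ polylogarithmic, and Theorem 1 applies.

### D.1 Proof of Corollary 1

Put $u=x-x^*$ and $g^*=\ell'(a^\top x^*,b)a$. Decompose

$$\ell(a^\top x,b)-\ell(a^\top x^*,b)=\langle g^*,u\rangle+X_x.$$

Then $\mathbb Eg^*=0$, $\mathbb EX_x=\mathcal E(x)$, and $0\le X_x\le L_\ell(a^\top u)^2/2$, where $L_\ell=\alpha\mu_\ell$.

On $K(6\Delta)$ we have $\|u\|_\Sigma^2\le12\Delta/\mu_\ell$. We may therefore take $D=2\sqrt{12\Delta_0/\mu_\ell}$ and $G=L_\ell D$. Since the design is sub-Gaussian, Lemma 6 applies with $U=O(\alpha\Delta)$ and $\Gamma=L_\ell D\|a\|_{\Sigma^{-1}}^2$. It requires $\tilde O(\alpha d)$ samples for failure probability $\delta/2$.

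For the linear part, convexity gives

$$K(6\Delta)-x^*\subseteq\frac{6\Delta}\varepsilon\big(K(\varepsilon)-x^*\big).$$

Hence $\|u\|_A\le6\Delta\sqrt{2/\varepsilon}$ on $K(6\Delta)$. Also $\mathbb E\|\hat{\mathbb E}g^*\|_{A^{-1}}^2=\operatorname{tr}(A^{-1}Q)/n$. By Markov's inequality, $O(\operatorname{tr}(A^{-1}Q)/(\delta\varepsilon))$ samples make the linear part uniformly at most $\Delta/32$, with probability at least $1-\delta/2$. Adding the two parts proves $\Delta$-accuracy. ∎

### D.2 Proof of Corollary 2

By convexity and the growth condition, $K(6\Delta)$ lies within $\Sigma$-distance

$$s(\Delta)=\max\Big\{\sqrt{6\Delta/\lambda},\ \frac{6\Delta}{\lambda\tau}\Big\}$$

of $x^*$. Take $G=1$ and $D=2s(\Delta_0)$. The contraction inequality bounds the left side of (2) by $2s(\Delta)\sqrt{d/n}$. Thus (2) holds with

$$N_\varepsilon=O\Big(\frac d{\lambda\varepsilon}+\frac d{(\lambda\tau)^2}\Big).\qquad∎$$

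### D.3 Proof of Corollary 3

The quantities $N$, $G$ and $D$ are invariant under linear changes of coordinates, so assume $\Sigma=I$. Put $e=x^*/B$, and write $x=se+w$ with $w\perp e$. Then

$$b\,a^\top x=sY+\|w\|Z,$$

where $Z$ is standard normal and independent of $Y=b\,a^\top e$. The density of $Y$ is $2\varphi(y)/(1+e^{-By})$, where $\varphi$ is the standard normal density.

The substitution $t=By$ shows that $F(x^*)\lesssim1/B$. Writing $t_-=\max\{-t,0\}$, we have $t_-\le\ln(1+e^{-t})\le\ln2+t_-$. So every $x\in K(6\Delta)$ satisfies

$$\mathbb E(sY+\|w\|Z)_-\lesssim\Delta+1/B.$$

- If $s\ge0$, restrict the expectation to $\{-2/B\le Y\le-1/B,\ Z\le-1\}$. This event has probability $\Omega(1/B)$, so $s/B+\|w\|\lesssim1+B\Delta$.
- If $s<0$, restrict it to $\{Y\ge1,\ Z\le-1\}$. This gives $|s|+\|w\|\lesssim1+B\Delta$.

Since $\Delta_0\le1$, we may take $D=O(B^2)$ and $G=1$.

The variables $BY_-$, $Y$ and $Z$ have sub-exponential norm $O(1)$. The loss at every point of $K(6\Delta)$, including $x^*$, therefore has sub-exponential norm $O(1+B\Delta)$.

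Let $X_x=\ell(a^\top x,b)-\ell(a^\top x^*,b)$. It is a log-likelihood ratio, so $\mathbb Ee^{-X_x}=1$. The inequality $e^{-t}-1+t\ge t^2/(2+|t|)$ now gives

$$\mathbb E\frac{X_x^2}{2+|X_x|}\le\mathbb EX_x\le6\Delta.$$

Lemma 6 applies with $U=O(1+B\Delta)$ and $\Gamma=\|a\|$. It yields $N(\varepsilon,\delta)=\tilde O(Bd+d/\varepsilon)$. ∎

## Appendix E Lower Bound for General Features

### E.1 The Hard Instances

Set

$$L=10^8Sk^4,\qquad m=10^5k^2L^2,\qquad d=\lceil300k^3\ln m\rceil.$$

Draw $v_1,\dots,v_{k+1},p_1,\dots,p_m$ independently from $\mathcal N(0,I_d)$. Let $\mathcal D$ be uniform on the following $m'=m+k+1$ pairs $(a,b)$:

- the *source* $(-v_1,-3k)$;
- the *links* $((v_j-v_{j+1})/\sqrt2,\,1)$, for $j=1,\dots,k$;
- the *decoys* $(p_i,1)$, for $i=1,\dots,m$.

Take $x_{\rm init}=0$ and $\varepsilon=1/m'$. For large $k$, the following three properties hold together with probability at least $0.9$.

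**(a)** Every feature vector has squared norm at most $2d$, and $I/2\preceq\Sigma\preceq2I$. This follows from Gaussian norm and sample covariance concentration, since $\ln m\ll d\ll m/k$.

**(b)** For every $x$, $\frac1m\sum_i(p_i^\top x)_+\ge\|x\|/4$. On the unit sphere, the mean is $1/\sqrt{2\pi}$. Symmetrization and contraction bound the expected uniform deviation by $O(\sqrt{d/m})$.

**(c)** Some $x^*$ has zero loss on every pair. Take the least-norm solution of $v_j^\top x=3k$ for all $j$. With high probability, the matrix with rows $v_j$ has least singular value at least $\sqrt d/2$, so $\|x^*\|^2\le72k^3/d$. The decoys are independent of $x^*$, and each then violates $p_i^\top x^*\le1$ with probability at most $m^{-2}$.

The family consists of all draws satisfying (a)–(c).

*Proof of Theorem 2(1).* Property (a) allows $\kappa,\tilde\kappa\le4d$, and $4d\le m$. We have $\Delta_0=3k/m'$, and (b) implies $\|x\|\le5$ on $K(6\Delta_0)$. Thus $D=O(1)$, $G=1$ and $\Lambda=O(\log m)$.

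All losses are nonnegative and vanish at $x^*$. A batch is therefore $\Delta$-accurate for every $\Delta$ if each pair has empirical frequency in $(1\pm1/96)/m'$. By the Chernoff bound, $N(\varepsilon,\delta)=O(m\log(m/\delta))$. ∎

If $F(x)\le\varepsilon$, the losses of all the pairs sum to at most one. Summing along the chain gives $v_{k+1}^\top x\ge3k-\sqrt2k-\sqrt2$. Every successful output therefore satisfies

$$\|x\|\le5\qquad\text{and}\qquad v_{k+1}^\top x\ge k.\tag{9}$$

### E.2 Hiding One Sample

Fix a map that takes a state $\sigma\in\{0,1\}^S$ and a block of $L$ vectors to a new $S$-bit state. For a list $P'$ of vectors, consider two input blocks:

- $L$ independent uniform draws from $P'$;
- the same block, with a uniformly random position overwritten by $a$.

Let $\mathrm{tv}(a;\sigma,P')$ be the total variation distance between the two resulting laws of the new state.

**Lemma 7.** *Let $P=(p_1,\dots,p_m)$. Suppose the joint law of $(\sigma,P)$ is invariant under permutations of $P$, and $a\sim\mathcal N(0,I_d)$ is independent of $(\sigma,P)$. Then*

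$$\mathbb E\,\mathrm{tv}(a;\sigma,P)\le2\sqrt{S/L}+4L^2/m.$$

*Proof.* Fix $(\sigma,P)$. The $L$ sampled indices are independent, so their mutual informations with the new state sum to at most $S$. Pinsker's and Jensen's inequalities give

$$\frac1m\sum_i\mathrm{tv}(p_i;\sigma,P)\le\sqrt{S/L}.$$

By symmetry, $\mathbb E\,\mathrm{tv}(p_i;\sigma,P)\le\sqrt{S/L}$ for every $i$.

Write $P_{<i}=(p_1,\dots,p_{i-1})$. By the chain rule, some $i>m-L$ satisfies $I(p_i;\sigma,P_{<i})\le S/L$. For this $i$, Pinsker's inequality puts the laws of $(p_i,\sigma,P_{<i})$ and $(a,\sigma,P_{<i})$ within total variation $\sqrt{S/L}$.

Replacing $P$ by $P_{<i}$ removes at most $L$ entries. It changes the law of either input block by at most $L^2/m$, and hence changes $\mathrm{tv}$ by at most $2L^2/m$.

To finish, replace $P$ by $P_{<i}$, then $a$ by $p_i$, and then $P_{<i}$ by $P$. ∎

### E.3 Proof of Theorem 2(2)

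Suppose an $S$-bit algorithm reads at most $km/20$ samples and succeeds with probability at least $1/2$ on every instance of the family. Under the unconditioned Gaussian draw, its output then satisfies (9) with probability at least $0.45$. Fix its random coins so that this remains true.

Pad the stream with ignored samples to a length $n\le km/10$ divisible by $L$, and split it into blocks of length $L$. Call the source and the links *special*. The *schedule* lists, for each block and in order, the indices of the special pairs in it. The schedule is independent of all the Gaussian vectors.

Define a *frontier* $j$, initially $1$, that increases by one whenever link $j$ is drawn. We exclude three events, each determined by the schedule.

- Some block contains at least two special samples. This has probability at most $(n/L)\binom L2((k+1)/m)^2\le0.01$.
- There are more than $20k^2$ special samples. By Markov's inequality, this has probability at most $0.01$.
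- The frontier reaches $k+1$. Its expected number of increases is at most $k/10$, so this has probability at most $0.1$.

Condition on any remaining schedule. Given the Gaussian vectors, the blocks are independent. Each consists of independent uniform decoys, with its special sample, if any, in a uniform position.

Call an occurrence of link $l$ *premature* if the frontier at that time is less than $l$. Replace the premature links by independent uniform decoys, one at a time in chronological order.

Consider one such replacement, with frontier $j<l$. All earlier premature links have already been replaced. The stream before this block therefore involves only the decoys and $v_1,\dots,v_j$.

It follows that $(v_l-v_{l+1})/\sqrt2$ is a standard Gaussian vector independent of $(\sigma,P)$, where $\sigma$ is the state entering the block. The law of $(\sigma,P)$ is permutation invariant, because decoys are sampled uniformly. Links and decoys carry the same label, so Lemma 7 applies.

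Given the Gaussian vectors and the state leaving the block, the rest of the run has the same law in both experiments. Each replacement thus changes the joint law of the Gaussian vectors and the output by at most the bound in Lemma 7. The total change is at most

$$20k^2\big(2\sqrt{S/L}+4L^2/m\big)\le0.01.$$

After all replacements, the stream involves only the decoys and $v_1,\dots,v_k$. The output is then independent of $v_{k+1}$, and (9) has probability at most $e^{-k^2/50}\le0.01$.

In the original experiment, (9) therefore has probability at most $0.14$. This contradicts the lower bound $0.45$. ∎
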